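# FIXED POINT UNIVERSALITY AND COMPLEXITY IN MULTIOBJECTIVE FRACTIONAL SYMMETRIC DUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiobjective fractional symmetric dual programs with $k$ ratios are shown to encode fixed point problems in $k-1$ variables. For bilinear ratios on simplices with positive denominators, the primal and the dual have a common solution for every weight vector. When the weights are prescribed and the accuracy is written in binary, finding an approximate one takes polynomial time for $k\le2$ and is PPAD-complete for every $k\ge3$. The exact problem is FIXP-complete when $k$ is part of the input. Over cones, with free weights and numerators of either sign, every closed subset of the hyperplane $r_1+\dots+r_k=0$, $k\ge 2$, is the set of weakly efficient values of both programs for suitable smooth convex-concave data. In that setting solvability is NP-hard for two biaffine ratios, and self dual programs realize every such set that is symmetric and contains the origin.

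*AMS Mathematics Subject Classification:* 90C29, 90C32, 90C46, 68Q17.

*Key words and phrases:* Symmetric duality, fractional programming, Pareto equilibrium, fixed points, PPAD, self duality.

## 1. Introduction

Dorn [10] and Dantzig et al. [7] introduced symmetric dual programs in order to carry the duality of linear programming over to nonlinear problems. Bazaraa and Goode [4] allowed cone constraints, and Mond and Weir [16] weakened the convexity assumptions. Chandra et al. [5] treated one ratio, Weir [21] and Yang et al. [22] several ratios, and Ahmad and Sharma [2] several ratios over cones.

The strong duality theorems for several ratios are conditional. They start from an efficient or weakly efficient solution of one program and show, under nondegeneracy assumptions, that it also solves the other. They do not say what the common solutions look like, or whether they can be found as in linear programming. Two classical cases suggest a simple answer. One bilinear ratio gives the game of von Neumann [17], whose value is unique and can be computed by bisection. Several bilinear objectives without denominators give the vector games of Shapley [20], where each common weight vector leads to one linear program.

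In this paper, we show that the combination of these two cases behaves quite differently, although every scalarized game is convex-concave.

* For bilinear ratios on simplices with positive denominators, the common values can reproduce the fixed points of any rational piecewise linear self-map of a $(k-1)$-dimensional cube. One instance does so simultaneously for all weights above a prescribed positive bound (Theorem 3).
* For such data, with prescribed weights and accuracy in binary, finding an approximate common solution is polynomial for two ratios and PPAD-complete for three or more. With $k$ in the input, the exact problem is FIXP-complete (Theorem 4).
* Over cones, with numerators of either sign, no bound on the weights is needed. Both programs can have any closed subset of a fixed hyperplane as their set of weakly efficient values. Deciding whether this set is nonempty is NP-hard for two biaffine ratios (Theorems 2 and 5, Corollary 1). Theorem 6 gives the self dual versions.

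The class PPAD is due to Papadimitriou [18], and the bimatrix Nash problem is complete for it [6]. The class FIXP is due to Etessami and Yannakakis [11]. The closest earlier classification known to us concerns bimatrix games that are not zero-sum. Adsul et al. [1] solved games of rank one by bisection, and Mehta [15] proved hardness for rank three. Our algorithm borrows the idea of [1], and our hardness proof starts from a theorem of [15]. Hardness results for scalar min-max problems [3, 8] rely on payoffs that are not convex-concave, and the NP-hardness of sums of ratios [14] concerns global optimization.

The new ingredient is the family of ratios (7). Its denominators force each side to reproduce the vector of objective values in its own variables, and the weights are absorbed by multipliers.

## 2. Notations and preliminaries

Inequalities between vectors are componentwise. We write $e$ for the vector of ones, $e_l$ for a unit vector, $a^+$ for the positive part of a vector $a$, and $\|\cdot\|$ for the maximum norm. Let $K=\{1,\dots,k\}$, $\sigma(r)=r_1+\dots+r_k$, and
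$$\Lambda=\{\lambda\in R^k:\lambda>0,\ \sigma(\lambda)=1\},\qquad \Lambda_W=\{\lambda\in\Lambda:\lambda\ge e/W\}.$$
For $t\in R^{k-1}$ put $t^\sharp=(t,\,-t_1-\dots-t_{k-1})$. A function on $R^{k-1}$ is also regarded as a function on $R^k$ that ignores the last coordinate.

In computational statements all data are rational and written in binary. The letter $\Gamma$ denotes a positive number computable from the data in polynomial time. It may change from line to line, and it never depends on the accuracies $\varepsilon$ and $\delta$.

**Definition 1.** An objective value $r$ of a vector minimization problem is *weakly efficient* if no objective value $s$ satisfies $s<r$. It is *efficient* if none satisfies $s\le r$, $s\ne r$. The inequalities are reversed for maximization.

**Definition 2.** A *linear circuit* computes a function from its inputs and rational constants by a finite sequence of additions, multiplications by rational constants, and maxima of two numbers.

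For example, the Euclidean projection of $v$ onto the standard simplex has coordinates $\max(0,v_j-\theta)$, where $\theta=\max_l(S_l-1)/l$ and $S_l$ is the sum of the $l$ largest coordinates of $v$. A sorting network turns this into a linear circuit of polynomial size.

We use the following known results.

**(R1)** [15] Finding a fixed point of a map $T:[0,1]^2\to[0,1]^2$ given by a linear circuit is PPAD-hard.

It is equally hard to find a rational $t$ with $\|T(t)-t\|\le1/\Gamma$, for a suitable $\Gamma$. Indeed, $T$ is affine on the polytope where each maximum selects the same argument as at $t$. Minimizing the residual there is a linear program of polynomial size, whose value is either zero or larger than $1/\Gamma$.

**(R2)** [11] Consider self-maps $\Phi$ of rational polytopes that can be evaluated in polynomial time and have Lipschitz constant $\Gamma$. Finding $z$ with $\|\Phi(z)-z\|\le\delta$ belongs to PPAD.

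**(R3)** [11] Finding an exact fixed point of a continuous self-map of a rational polytope, given by a circuit over $+,-,\times,/,\max,\min$ and rational constants, belongs to FIXP. Finding an exact Nash equilibrium of a three-player game is FIXP-complete. Reductions are polynomial-time maps of instances under which each coordinate of a solution is recovered as a rational affine function of one coordinate of the new solution.

**(R4)** [13; 19, Chapter 10] Let $c$ be a rational affine map and let $X=\{x\ge0:c(x)\le0\}$ be nonempty. Then every $x\ge0$ admits $\hat x\in X$ with $\|x-\hat x\|_1\le\Gamma\|c(x)^+\|_1$.

The next decomposition is familiar from the study of neural networks [23].

**Lemma 1.** *A map $H$ given by a linear circuit can be written in polynomial time as $H=H^{1}-H^{2}$, where $H^1$ and $H^2$ have convex components with Lipschitz constant $\Gamma$. Each set $\{(t,p):p\ge H^j(t)\}$ is the projection of a polyhedron constructible in polynomial time. For $p=H^j(t)$, the auxiliary variables can be bounded by $\Gamma(1+\|t\|)$.*

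*Proof.* Represent each gate as a difference $a^1-a^2$, with $a^2=0$ for inputs and constants. Sums and nonnegative multiples act on both parts, a change of sign exchanges them, and
$$\max(a^1-a^2,\ b^1-b^2)=\max(a^1+b^2,\ b^1+a^2)-(a^2+b^2).$$
The new circuit has linear size and uses only sums, nonnegative multiples and maxima. These operations are convex and nondecreasing. Replacing the defining equation of each gate by the inequality "$\ge$" therefore describes the epigraph by linear inequalities. The bounds follow by induction over the gates. $\square$

## 3. Symmetric duality

Let $X\subseteq R^n$ and $Y\subseteq R^m$ be nonempty closed convex sets. Let $f_i,g_i$ be continuously differentiable, with $g_i>0$ on $X\times Y$. Following Dinkelbach [9], put
$$h_i(x,y,r)=f_i(x,y)-r_ig_i(x,y),\qquad L_\lambda=\sum_{i\in K}\lambda_ih_i .$$
The data are assumed *convex-concave*: for every $r$, each $h_i$ is convex in $x$ and concave in $y$ on $X\times Y$. Consider the following programs, in which $(x,y)\in X\times Y$.

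**(FP)** Minimize $r$ subject to $\mu\in\Lambda$ and
$$h_i(x,y,r)=0\ \ (i\in K),\qquad L_\mu(x,y',r)\le0\ \text{ for all }y'\in Y.\tag{1}$$

**(FD)** Maximize $r$ subject to $\lambda\in\Lambda$ and
$$h_i(x,y,r)=0\ \ (i\in K),\qquad L_\lambda(x',y,r)\ge0\ \text{ for all }x'\in X.\tag{2}$$

Given the equations, the inequality in (1) says that $y$ maximizes $L_\mu(x,\cdot,r)$. If $Y$ is a cone with polar $Y^*$, this means $\nabla_yL_\mu\in Y^*$ and $y^T\nabla_yL_\mu\ge0$. Thus, for cones, these are the programs (FP)′ and (FD)′ of [2], with the variables kept in the domain of the data. We do not impose the condition $f_i\ge0$ of [2].

A *matrix pair* is the case in which $X,Y$ are standard simplices, $f_i=x^TA_iy$, $g_i=x^TB_iy$, and all entries of the $B_i$ are positive. By homogeneity, this is the bilinear case of [2] on nonnegative orthants without their origins. Here $f_i\ge0$ would be no restriction, since adding a multiple of $B_i$ to $A_i$ only translates $r_i$.

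**Definition 3.** Let $\varepsilon\ge0$. A point $(x,y,r)\in X\times Y\times R^k$ is an *$\varepsilon$-solution with weights $(\lambda,\mu)$* if
$$|h_i(x,y,r)|\le\varepsilon,\qquad L_\mu(x,y',r)\le\varepsilon,\qquad L_\lambda(x',y,r)\ge-\varepsilon\tag{3}$$
for all $i\in K$, $x'\in X$, $y'\in Y$. For $\varepsilon=0$ it is a *common solution*. The set of vectors $r$ occurring in common solutions is denoted by $V(\lambda,\mu)$.

**Definition 4.** A pair $(x,y)$ is a *weak Pareto equilibrium* if no change of $x$ lowers all the ratios $f_i/g_i$ and no change of $y$ raises all of them. Its *value* is the vector $r$ of these ratios.

By convex separation, this holds exactly when (1) and (2) hold for some $\lambda,\mu$ in the closure of $\Lambda$.

The first theorem is standard, and is included to show that the computational problem is well posed.

**Theorem 1** (Weak duality and existence). *If $r$ and $s$ are objective values of (FP) and (FD) with the same weight, then $r\le s$ implies $r=s$. If $X$ and $Y$ are compact, then $V(\lambda,\mu)\neq\emptyset$ for all $\lambda,\mu\in\Lambda$.*

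*Proof.* Take $x$ from the primal point and $y$ from the dual point. Then $L_\lambda(x,y,r)\le0\le L_\lambda(x,y,s)$, so $\sum_i\lambda_ig_i(x,y)(r_i-s_i)\ge0$. This proves the first assertion. For the second, apply Brouwer's theorem to
$$\Phi(x,y)=\big(\mathrm{pr}_X(x-\nabla_xL_\lambda),\ \mathrm{pr}_Y(y+\nabla_yL_\mu)\big).\tag{4}$$
Here pr is Euclidean projection, and the partial gradients are evaluated at $r_i=f_i(x,y)/g_i(x,y)$. A fixed point satisfies (1) and (2). $\square$

Hence a common solution with $\lambda=\mu$ is efficient for both programs when that weight is held fixed.

We now describe the main construction. Let $k\ge2$ and $H=H^1-H^2:R^{k-1}\to R^{k-1}$. Assume that the components of $H^1$ and $H^2$ are convex, have Lipschitz constant $\ell$ for the norm $\|\cdot\|_1$, and are either all $C^\infty$ or all polyhedral. Put $H^1_k=H^2_k=0$, $M=2\ell+2$, and, for $i\in K$,
$$P_i(r)=H_i^1(r)+\tfrac12r_i-M\sigma(r),\qquad Q_i(r)=H_i^2(r)-\tfrac12r_i+M\sigma(r).$$
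These functions are convex, and for $\tau\ge0$ and $l\in K$,
$$P(r+\tau e_l)\le P(r)-\tau e,\qquad Q(r+\tau e_l)\ge Q(r)+\tau e.\tag{5}$$
The map $F(r)=P(r)-Q(r)-r$ has components $F_i=H_i-2M\sigma$ for $i<k$ and $F_k=-2M\sigma$. Its zero set is therefore
$$Z=\{t^\sharp:H(t)=0\}.\tag{6}$$

Describe the condition $p\ge P(u)$ by a system $c(u,p,z)\le0$, and $q\ge Q(w)$ by a system $d(w,q,\tilde z)\le0$. In the polyhedral case $c,d$ are affine and $z,\tilde z$ are auxiliary variables. In the smooth case $c=P(u)-p$ and $d=Q(w)-q$, and Slater's condition holds. In either case, every optimum of a linear function over one of these systems has a Lagrange multiplier.

Let $x=(u,p,z,\xi,\rho)$ and $y=(w,q,\tilde z,\eta,\pi)$. The cones $X$ and $Y$ are defined by $\xi,\rho\ge0$ and $\eta,\pi\ge0$, all other variables being free. Put
$$f_i=p_i-q_i+\eta_iu_i+\xi_iw_i+\pi^Tc-\rho^Td,\qquad g_i=1+\xi_i+\eta_i.\tag{7}$$
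Then
$$h_i=p_i-q_i-r_i+\eta_i(u_i-r_i)+\xi_i(w_i-r_i)+\pi^Tc-\rho^Td.\tag{8}$$
These data are convex-concave and $C^\infty$. They are biaffine in the polyhedral case.

**Theorem 2** (Exact duality with free weights). *For the data (7), each of the following sets is equal to $Z$:*

(i) *the set of weakly efficient values of (FP), and its set of efficient values;*

(ii) *the corresponding two sets for (FD);*

(iii) *$V(\lambda,\mu)$, for any $\lambda,\mu\in\Lambda$;*

(iv) *the set of values of weak Pareto equilibria.*

*Proof.* We begin with a choice of multipliers. Given $w\in R^k$ and $\mu\in\Lambda$, take subgradients $\gamma^i\in\partial Q_i(w)$. By (5), $\gamma^i\ge e$. Put
$$\xi_l=\frac1{\mu_l}\sum_{i\in K}\mu_i\gamma^i_l\ \ge\ \frac1{\mu_l}.\tag{9}$$
With $q=Q(w)$ and a feasible $\tilde z$, the point $(w,q,\tilde z)$ maximizes $\sum_i\mu_i(\xi_iw_i-q_i)$ subject to $d\le0$. Let $\rho\ge0$ be a Lagrange multiplier. Then $\rho^Td=0$, and $(w,q,\tilde z)$ is an unconstrained maximizer of the part of $L_\mu$ that depends on these variables.

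*Step 1: $Z\subseteq V(\lambda,\mu)$.* Let $F(r)=0$. Take $u=w=r$, $p=P(r)$, $q=Q(r)$, and feasible $z,\tilde z$. Choose $\xi,\rho$ as above. Choose $\eta,\pi$ in the same way from $\lambda$ and the negatives of subgradients of the $P_i$ at $r$. By (8), $h_i=F_i(r)=0$.

The function $L_\mu(x,\cdot,r)$ does not depend on $\eta$. It is maximal in $\pi$, because $c\le0$ and $\pi^Tc=0$. Hence $y$ maximizes it. Likewise $x$ minimizes $L_\lambda(\cdot,y,r)$.

*Step 2: the value $r$ of a weak Pareto equilibrium lies in $Z$.* Take $\lambda,\mu$ in the closure of $\Lambda$ satisfying (1) and (2). Optimality in $\pi$ gives $c\le0$ and $\pi^Tc=0$. Optimality of $x$ then shows that $(u,p)$ minimizes $\sum_i\lambda_i(p_i+\eta_iu_i)$ subject to $p\ge P(u)$.

By (5), the point $(u+e_l,\,p-e)$ is also feasible. Therefore $\lambda_l\eta_l\ge1$ for every $l$. In particular $\lambda>0$, $\eta>0$ and $p=P(u)$. The same argument on the other side gives $\rho^Td=0$, $\mu>0$, $\xi>0$ and $q=Q(w)$.

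Since $\eta_l>0$ maximizes $\mu_l\eta_l(u_l-r_l)$ over $\eta_l\ge0$, we have $u=r$. Similarly $w=r$. Now (8) reads $F(r)=0$. Every common solution is a weak Pareto equilibrium, so Steps 1 and 2 prove (iii) and (iv).

*Step 3: the set of all objective values of (FP) is*
$$Z\ \cup\ \{r:F_j(r)<0\text{ for some }j\in K\}.\tag{10}$$
Suppose (1) holds. Since $L_\mu(x,\cdot,r)$ is bounded above in $\eta$ and $\pi$, we have $u\le r$ and $c\le0$. Thus $p\ge P(u)\ge P(r)$. Test (1) at a point with $w=r$, $q=Q(r)$, $d\le0$ and $\eta=\pi=0$. This gives
$$0\ge\mu^T(p-Q(r)-r)\ge\mu^TF(r).$$
As $\mu>0$, the vector $r$ belongs to (10).

Conversely, points of $Z$ are objective values by Step 1. Let $F_j(r)<0$. Put $w=r-\tau(e-e_j)$, where $\tau>0$ is so small that $Q_j(w)+r_j\ge P_j(r)$. For $\mu\in\Lambda$, choose $q,\tilde z,\xi,\rho$ as at the start of the proof, and set
$$u=r,\qquad \eta=0,\qquad\pi=0,\qquad p_l=Q_l(w)+r_l+\xi_l(r_l-w_l).$$
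Then $p_j\ge P_j(r)$. By (9), $p_l\ge P_l(r)$ also holds for $l\ne j$ when these $\mu_l$ are small enough. Choose $z$ with $c\le0$. All $h_i$ vanish and $y$ maximizes $L_\mu(x,\cdot,r)$, so (1) holds.

*Step 4.* The second set in (10) is open, and so contains no weakly efficient value. Let $r\in Z$ and $s\le r$, $s\neq r$. By (5), $F(s)>F(r)=0$, so $s$ is not an objective value. Hence $r$ is efficient, and (i) follows.

Finally, exchange the two sides and replace $(u,w,r)$ by $(-w,-u,-r)$. This turns (FD) into a program (FP) of the form (7) with the maps $Q(-\,\cdot)$ and $P(-\,\cdot)$. They satisfy (5), and $F$ is replaced by $-F(-\,\cdot)$. Thus (ii) follows from the proof of (i). $\square$

**Corollary 1** (Universality over cones). *Let $k\ge2$. Every closed subset of $\{r:\sigma(r)=0\}$ occurs as all the sets (i)–(iv), for some $C^\infty$ convex-concave data on polyhedral cones, with numerators of either sign.*

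*Proof.* Write the set as $\{t^\sharp:t\in S\}$ with $S$ closed. The function $\psi(t)=(1+\|t\|_2^2)^{1/2}$ is Lipschitz and satisfies $\nabla^2\psi\succeq\psi^{-3}I$.

Write the complement of $S$ as a countable union of bounded open balls. For each ball, take a nonnegative smooth function that is positive exactly on it. Adding these with sufficiently small positive coefficients gives a smooth $\varphi\ge0$ with zero set $S$, bounded gradient, and Hessian of spectral norm at most $\psi^{-3}$. Apply Theorem 2 with $H^1_i=\psi+\varphi$ and $H^2_i=\psi$ for $i<k$. $\square$

To obtain matrix pairs, we truncate (7) and use the following exact penalty lemma.

**Lemma 2.** *Let $X=\{x\ge0:c(x)\le0\}$ and $Y=\{y\ge0:d(y)\le0\}$ be nonempty polytopes, with $c,d$ affine. Let $f_i,g_i$ be biaffine, with $g_i\ge1$ for all $x,y\ge0$. One can construct in polynomial time a matrix pair with the same sets $V(\lambda,\mu)$. If the matrix pair has an $\varepsilon$-solution, $0\le\varepsilon\le1$, then the original pair has a $\Gamma\varepsilon$-solution with the same $r$ and the same weights.*

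*Proof.* Let $\rho$ and $\pi$ have the dimensions of $d$ and $c$. Consider the simplices
$$\tilde X=\{(x,\rho)\ge0:\|(x,\rho)\|_1\le R\},\qquad \tilde Y=\{(y,\pi)\ge0:\|(y,\pi)\|_1\le R\}.$$
Take $R$ so large that they contain all points with $x\in X$, $0\le\rho\le e$ and with $y\in Y$, $0\le\pi\le e$, respectively.

Let $b\ge1$ bound $|f_i|$ and $g_i$ on $\tilde X\times\tilde Y$. Let $\ell_0\ge1$ bound there the absolute values of the partial derivatives of the $h_i$ in $x$ and $y$, for $\|r\|\le6b^2$. Let $\chi\ge1$ be a constant in (R4) for both polytopes. Keep $g_i$, and replace $f_i$ by
$$f_i+\kappa E,\qquad E=\pi^Tc(x)-\rho^Td(y),\qquad \kappa=2\ell_0\chi .$$
In barycentric coordinates this is a matrix pair. Below, $h_i$ and $L_\lambda$ refer to the original data.

Take an $\varepsilon$-solution of the matrix pair, so that $|h_i+\kappa E|\le\varepsilon$. As test multipliers in (3), use the indicator vectors of the violated constraints. For $x'\in X$ and $y'\in Y$ we get
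$$L_\mu(x,y',r)+\kappa\|c(x)^+\|_1-\kappa\rho^Td(y')\le\varepsilon,\tag{11}$$
$$L_\lambda(x',y,r)-\kappa\|d(y)^+\|_1+\kappa\pi^Tc(x')\ge-\varepsilon.\tag{12}$$
By (11), $L_\mu(x,y',r)\le1$, so $r_i\ge-2b$ for some $i$. For this $i$,
$$\kappa E\ge r_ig_i-f_i-1\ge-4b^2.$$
Similarly (12) gives $\kappa E\le4b^2$. It follows that $|r_j|\le|r_jg_j|\le6b^2$ for every $j$, so the bound $\ell_0$ applies.

Put $\Delta=\|c(x)^+\|_1+\|d(y)^+\|_1$ and choose $\hat x,\hat y$ by (R4). At $(x,y,r)$, both $L_\lambda$ and $L_\mu$ are within $\varepsilon$ of $-\kappa E$. Subtracting (12) at $\hat x$ from (11) at $\hat y$ therefore gives
$$\kappa\Delta+\kappa|\rho^Td(\hat y)|+\kappa|\pi^Tc(\hat x)|\le4\varepsilon+\ell_0\chi\Delta=4\varepsilon+\tfrac12\kappa\Delta .$$
Hence $\|x-\hat x\|_1$, $\|y-\hat y\|_1$ and $\kappa|E|$ are at most $\Gamma\varepsilon$. Together with (11) and (12), this shows that $(\hat x,\hat y,r)$ is a $\Gamma\varepsilon$-solution. For $\varepsilon=0$ we have $\hat x=x$ and $\hat y=y$.

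Conversely, let $(x,y,r)$ be a common solution of the original pair. Then $\|r\|\le b$. By (2) and (R4),
$$L_\lambda(x',y,r)+\kappa\|c(x')^+\|_1\ge0\quad\text{for all }x'\ge0.$$
The minimax theorem yields $0\le\pi\le e$ such that $L_\lambda(x',y,r)+\kappa\pi^Tc(x')\ge0$ whenever $x'\ge0$ and $\|x'\|_1\le R$. Taking $x'=x$ gives $\pi^Tc(x)=0$. Choose $\rho$ symmetrically. Then $E=0$, and $((x,\rho),(y,\pi),r)$ is a common solution of the matrix pair. $\square$

**Theorem 3** (Universality of matrix pairs). *Let $k\ge2$, and let $T$ map $[0,1]^{k-1}$ into itself and have the form*
$$T_i(t)=t_i+H_i(t)+t^TN_it,$$
*where $H$ is a linear circuit and the $N_i$ are rational matrices. Given $T$ and an integer $W\ge k$, one can construct in polynomial time a matrix pair with $k$ ratios such that, for all $\lambda,\mu\in\Lambda_W$:*

(i) *$V(\lambda,\mu)=\{t^\sharp:T(t)=t\}$;*

(ii) *if $(x,y,r)$ is an $\varepsilon$-solution with $\varepsilon\le1$, and $t$ is the projection of $(r_1,\dots,r_{k-1})$ onto the cube, then $\|T(t)-t\|\le\Gamma\varepsilon$ and $\|r-t^\sharp\|\le\Gamma\varepsilon$.*

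*The dimensions of the matrices do not depend on $W$. In a common solution, each $t_j$ is a fixed rational multiple of one coordinate of $x$.*

*Proof.* Decompose $H$ by Lemma 1. Enlarge $\ell$ so that it also bounds the sum of the absolute values of the entries of each $N_i$, and define $M,P,Q,c,d$ as before. Pad the $N_i$ with zeros to order $k$, and put $N_k=0$. Let
$$D=[0,1]^{k-1}\times[-k,1],\qquad \Theta_i(u,w)=P_i(u)-Q_i(w)+u^TN_iw.$$
If $w\in D$, raising one coordinate of $u$ by $\tau$ lowers each $\Theta_i$ by at least $\tau$ and at most $2M\tau$. The same holds for a coordinate of $w$ if $u\in D$.

Put $\Xi=(2M+1)W$. Let $X$ consist of the points $(u,p,z,\xi)$ with
$$u\in D,\qquad c(u,p,z)\le0,\qquad \|(p,z)\|\le\Gamma,\qquad 0\le\xi\le\Xi e .$$
Here $\Gamma$ is large enough to allow $p=P(u)$ for every $u\in D$. Define $Y$, with variables $(w,q,\tilde z,\eta)$, in the same way. Take
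$$f_i=p_i-q_i+u^TN_iw+\eta_iu_i+\xi_iw_i,\qquad g_i=1+\xi_i+\eta_i .$$
After translating the variables that can be negative, Lemma 2 applies. It therefore suffices to prove (i) and (ii) for these polytopes.

Let $T(t)=t$ and $r=t^\sharp$. Then $r\in D$ and $\Theta(r,r)=r$. Take $u=w=r$, $p=P(r)$ and $q=Q(r)$. Choose subgradients $\gamma^i$ of $\Theta_i(\cdot,r)$ at $r$, and put $\eta_l=-\sum_i\lambda_i\gamma^i_l/\lambda_l$. Choose $\xi$ in the same way from $\mu$ and supergradients of $\Theta_i(r,\cdot)$. These numbers lie in $[0,2MW]$. As in Step 1 of Theorem 2, we obtain a common solution.

Now take any $\varepsilon$-solution, and let $\hat r$ be the projection of $r$ onto $D$. By (3), no change of $x$ lowers $L_\lambda$ by more than $2\varepsilon$, and no change of $y$ raises $L_\mu$ by more than $2\varepsilon$. Replacing $p$ by $P(u)$, or $q$ by $Q(w)$, gives
$$\|p-P(u)\|\le2W\varepsilon,\qquad\|q-Q(w)\|\le2W\varepsilon.\tag{13}$$

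Fix $l$ and put $\delta=|u_l-\hat r_l|$. We compare two changes. The minimizer moves $u_l$ to $\hat r_l$ and takes the least feasible $p$. The maximizer moves $\eta_l$ to an endpoint of $[0,\Xi]$.

If $u_l>\hat r_l$, then $r_l\le\hat r_l$. The two changes, with endpoint $\Xi$, give
$$\lambda_l\eta_l\delta-2M\delta\le2\varepsilon,\qquad \mu_l(\Xi-\eta_l)\delta\le2\varepsilon.$$
Thus $\Xi\delta\le2MW\delta+4W\varepsilon$, that is, $\delta\le4\varepsilon$.

If $u_l<\hat r_l$, then $r_l\ge\hat r_l$. The two changes, with endpoint $0$, give
$$\delta-\lambda_l\eta_l\delta\le2\varepsilon,\qquad\mu_l\eta_l\delta\le2\varepsilon.$$
Thus $\delta\le4W\varepsilon$. The same argument applies to $w_l$ and $\xi_l$, with the sides and the two cases exchanged. Hence
$$\|u-\hat r\|\le4W\varepsilon,\qquad\|w-\hat r\|\le4W\varepsilon.\tag{14}$$

Substituting (13) and (14) in $|h_i|\le\varepsilon$, we obtain
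$$\big|\Theta_i(\hat r,\hat r)-\hat r_i+g_i\,(\hat r_i-r_i)\big|\le\Gamma\varepsilon,\qquad i\in K.\tag{15}$$
For $i=k$, the expression is $-2M\sigma(\hat r)+g_k(\hat r_k-r_k)$. If $r_k>1$, both terms are negative. If $r_k<-k$, both are positive. Otherwise the second vanishes. Since $g_k\ge1$, both $2M|\sigma(\hat r)|$ and $|r_k-\hat r_k|$ are at most $\Gamma\varepsilon$.

For $i<k$ we have $\hat r_i=t_i$, and (15) now gives
$$\big|\,(T_i(t)-t_i)+g_i\,(t_i-r_i)\,\big|\le\Gamma\varepsilon.$$
Because $0\le T_i(t)\le1$, these two terms cannot have opposite signs either. This proves (ii), and the case $\varepsilon=0$ completes (i).

The numbers of variables and constraints do not depend on $W$. For $\varepsilon=0$, (14) gives $t_j=u_j$, which is $R$ times a barycentric coordinate in Lemma 2. $\square$

**Remark 1.** The bound $W$ cannot be removed from Theorem 3. Suppose that a matrix pair has $r\in V(\lambda,\lambda)$ for all $\lambda\in\Lambda$. Letting $\lambda\to e_i$ shows that the game $A_i-r_iB_i$ has value zero, which determines $r$ uniquely.

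**Remark 2.** Every continuous self-map of a cube is a uniform limit of self-maps given by linear circuits. By Theorem 3 and compactness, the existence of common solutions for matrix pairs with $k$ ratios therefore implies Brouwer's theorem in dimension $k-1$.

## 4. Complexity

**Theorem 4** (Complexity of matrix pairs). *Given a matrix pair with $k$ ratios, $\lambda\in\Lambda$ and $\varepsilon>0$ in binary, consider the problem of finding an $\varepsilon$-solution with weights $(\lambda,\lambda)$.*

(i) *For $k\le2$ it is solvable in polynomial time.*

(ii) *For every fixed $k\ge3$, and for $k$ in the input, it is PPAD-complete. It remains PPAD-hard if the solver may choose any weights $\lambda,\mu\in\Lambda$ with entries at least $2^{-n}$, where $n$ is the number of rows.*

(iii) *For $k$ in the input, finding an exact common solution with weights $(\lambda,\lambda)$ is FIXP-complete.*

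*Proof.* Write $G(r)=\sum_i\lambda_i(A_i-r_iB_i)$.

(i). For $k=1$, bisection on the value of the game $G(r)$ suffices. Let $k=2$. Choose an interval $[a,b]$ containing all quotients of corresponding entries of $A_i$ and $B_i$. Let $\beta_0$ and $\beta_1$ be the least and greatest entries of the $B_i$.

The value of $G(t,s)$ is continuous and decreases in $s$ at rate at least $\lambda_2\beta_0$. It therefore has a unique zero $s=\theta(t)$. The function $\theta$ has Lipschitz constant $\lambda_1\beta_1/(\lambda_2\beta_0)$. Also $\theta(a)\ge a$ and $\theta(b)\le b$, so $|\theta|\le\Gamma$ on $[a,b]$.

Fix $\delta>0$. For rational $t\in[a,b]$, bisection and linear programming give a number $s_t$ with $|s_t-\theta(t)|\le\delta$, and optimal strategies $x_t,y_t$ of $G(t,s_t)$. Put
$$\omega(t)=x_t^T(A_1-tB_1)y_t .$$
Then $\omega(a)\ge0\ge\omega(b)$. A second bisection, which needs no continuity of $\omega$, gives $t_0\le t_1\le t_0+\delta$ with $\omega(t_0)\ge0\ge\omega(t_1)$.

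Let $r=(t_0,s_{t_0})$. Since $\theta$ is Lipschitz, both pairs $(x_{t_0},y_{t_0})$ and $(x_{t_1},y_{t_1})$ satisfy
$$x^TG(r)\le\Gamma\delta\,e^T,\qquad G(r)y\ge-\Gamma\delta\,e.\tag{16}$$
These inequalities are linear, so they hold on the segment joining the two pairs. On this segment $h_1(\cdot,\cdot,r)$ has Lipschitz constant $\Gamma$. It is nonnegative at the first end and at most $\beta_1\delta$ at the second. Either the second end or a third bisection thus gives a point with $|h_1|\le\Gamma\delta$.

At that point (16) gives $|\lambda_1h_1+\lambda_2h_2|\le\Gamma\delta$, so $|h_2|\le\Gamma\delta$ as well. Take $\delta=\varepsilon/\Gamma$. Every bisection has polynomial length and uses numbers of polynomial size.

(ii). For a matrix pair, the map (4) with $\mu=\lambda$ can be evaluated in polynomial time and has Lipschitz constant $\Gamma$. Suppose that $(\bar x,\bar y)=\Phi(x,y)$ is within $\delta$ of $(x,y)$, and let $r$ be the vector of ratios at $(x,y)$. Then $x^TG(r)y=0$. The projection inequality
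$$(x-G(r)y-\bar x)^T(x'-\bar x)\le0,\qquad x'\in X,$$
gives $x'^TG(r)y\ge-\Gamma\delta$. Similarly $x^TG(r)y'\le\Gamma\delta$ for $y'\in Y$. Membership in PPAD follows from (R2).

For hardness, take a map as in (R1), adding constant coordinates if $k>3$. Apply Theorem 3 with $N_i=0$ and $W=2^n$. This choice is possible because $n$ does not depend on $W$. By Theorem 3(ii), an $\varepsilon$-solution with any weights in $\Lambda_W$ gives $t$ with $\|T(t)-t\|\le\Gamma\varepsilon$. For a suitable $\varepsilon$ of polynomial length, this solves the problem in (R1).

(iii). The map (4) is given by a circuit of the type in (R3), and its fixed points are exactly the pairs $(x,y)$ of the common solutions. This proves membership.

For hardness, take a three-player game with $\nu$ pure strategies in total, and normalize the payoffs to lie in $[0,\nu^{-2}]$. For $s\in[0,1]^\nu$, let $U_j(s)$ be the bilinear expression for the payoff of pure strategy $j$ against the other two players' blocks of $s$. Then $0\le U_j\le1$. Define a self-map of $[0,1]^{2\nu}$ by
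$$T(s,a)=\big(\mathrm{pr}(s+a),\ U(s)\big),$$
where pr projects onto the product of the three simplices. This map has the form required in Theorem 3. Its fixed points are the pairs $(s,U(s))$ with $s=\mathrm{pr}(s+U(s))$, that is, with $s$ a Nash equilibrium. The last assertion of Theorem 3 supplies the reduction required in (R3). $\square$

Over cones existence is no longer guaranteed, and two ratios are already difficult.

**Theorem 5** (Solvability over cones). *For two biaffine ratios on polyhedral cones, with positive denominators and numerators of either sign, it is NP-hard to decide whether (FP) has a weakly efficient solution. The same holds for (FD), for weak Pareto equilibria, and for common solutions with prescribed or free weights.*

*Proof.* Take an instance of SUBSET SUM with positive integers $a_1,\dots,a_\nu$ and target $a_0>0$. We use the usual extraction of digits by a linear circuit. Put $t_0=t$ and
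$$b_j=\min\{1,\max\{0,3t_{j-1}-1\}\},\qquad t_j=3t_{j-1}-2b_j,$$
$$\zeta(t)=\sum_j\min\{b_j,1-b_j\}+\Big|\sum_ja_jb_j-a_0\Big|.\tag{17}$$
Then $\zeta\ge0$, and at a zero of $\zeta$ the vector $b$ is a binary solution of the instance. Conversely, if $\beta$ is a binary solution, then $t=2\sum_j\beta_j3^{-j}>0$ gives $b=\beta$ and $\zeta(t)=0$. Apply Lemma 1 and Theorem 2 with $k=2$ and $H=\zeta$. $\square$

## 5. Self duality

Call the data *self dual* if $X=Y$, $f_i(x,y)=-f_i(y,x)$ and $g_i(x,y)=g_i(y,x)$ for $i\in K$. The substitution $(x,y,r)\mapsto(y,x,-r)$ then turns (FD) into (FP).

Theorem 4 of [2] concludes that a joint weakly efficient solution of such a pair has value zero. Under the standing assumption $f_i\ge0$ of that paper, skew symmetry forces $f_i=0$. Once the sign assumption is dropped, the conclusion fails for every $k\ge2$.

**Theorem 6** (Self duality).

(i) *A self dual matrix pair has, for every $\lambda\in\Lambda$, a common solution with weights $(\lambda,\lambda)$ and value zero. It can be found by linear programming.*

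(ii) *Let $k\ge2$, and let $Z$ be a closed subset of $\{r:\sigma(r)=0\}$ with $0\in Z=-Z$. There are self dual $C^\infty$ convex-concave data on a polyhedral cone for which all the sets in Theorem 2 equal $Z$.*

(iii) *For two self dual biaffine ratios on a polyhedral cone, it is NP-hard to decide whether there is a nonzero weakly efficient value.*

*Proof.* (i). Let $x$ be an optimal strategy of the skew symmetric game $\sum_i\lambda_iA_i$. Since $x^TA_ix=0$ for each $i$, the point $(x,x,0)$ is a common solution.

(ii). Suppose that $H^2(t)=H^1(-t)$ in Section 3. Then $Q(r)=P(-r)$, and we may take $d(w,q,\tilde z)=c(-w,q,\tilde z)$. Use $(u',p',z',\xi',\rho')=(-w,q,\tilde z,\eta,\pi)$ as the coordinates of $y$. The data (7) become
$$f_i=p_i-p_i'+\xi_i'u_i-\xi_iu_i'+\rho'^Tc(u,p,z)-\rho^Tc(u',p',z'),\qquad g_i=1+\xi_i+\xi_i',$$
and these are self dual.

Write $Z=\{t^\sharp:t\in S\}$, and construct $\varphi$ as in Corollary 1. Take the coefficients so small that each $t_i\varphi(t)$ has bounded gradient and Hessian of spectral norm at most $\psi^{-3}$. Replacing $\varphi$ by its even part preserves these bounds and the zero set. Put
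$$H^1_i=\psi+t_i\varphi,\qquad H^2_i=\psi-t_i\varphi,\qquad i<k.$$
Then $H^2(t)=H^1(-t)$, and $H(t)=2\varphi(t)\,t$ vanishes exactly on $S$. Theorem 2 applies.

(iii). With $\zeta$ from (17), use Lemma 1 to write $\min\{\max\{t,0\},\zeta(t)\}=\alpha(t)-\beta(t)$, where $\alpha$ and $\beta$ are convex and polyhedral. Put $H^1(t)=\alpha(t)+\beta(-t)$ and $H^2(t)=H^1(-t)$. Then $H$ is odd, and $H(t)=\min\{t,\zeta(t)\}$ for $t>0$. Thus $H$ has a nonzero root exactly when the instance of SUBSET SUM is solvable. The data are self dual as in (ii), and Theorem 2 completes the proof. $\square$

**Remark 3.** Every matrix game reduces to a skew symmetric one [12]. By Theorems 4(ii) and 6(i), the problem of Theorem 4 with three ratios has no polynomial-time reduction to its self dual case, unless every problem in PPAD is solvable in polynomial time.

## 6. Conclusion

Symmetric duality for several ratios has the strength of Brouwer's theorem, even for bilinear data. For matrix pairs with prescribed weights, the computational threshold lies between two and three ratios. Over cones, with numerators of either sign, the primal and the dual can share an arbitrary closed set of efficient values within the hyperplane $\sigma(r)=0$.

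The PPAD-hardness proof uses exponentially small $\varepsilon$. The instances constructed here have singular Hessians, so they do not satisfy the definiteness hypothesis of [2]. We have not determined the complexity of finding an exact common solution of a matrix pair when all positive weights are allowed. Remark 1 shows that this case requires a different construction.
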